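\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\RH}{\mathcal{R}_H}
\newcommand{\RT}{\mathcal{R}^{\ast}}
\newcommand{\ET}{\mathcal{E}^{\ast}}
\newcommand{\Hopt}{R^{H}_{\mathrm{opt}}}
\newcommand{\Topt}{R^{\ast}_{\mathrm{opt}}}

\title{\LARGE \bf
Error Floors from a Closed Sublevel Set: A Short Proof of the
Human-Bounded Intelligence Theorem
}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A learner that optimizes a human-supervised objective may remain
suboptimal for the task that this objective represents. The
Human-Bounded Intelligence theorem of Rodriguez Dominguez bounds its
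asymptotic excess risk below by the gap at the minimizers of the
supervised risk. We give a four-sentence proof, with the same
hypotheses and constant, valid in any topology. The predictors that beat
the floor by a fixed amount form a closed set containing no supervised
minimizer, so the learner visits that set only finitely often. This use
of a classical device from optimization avoids passing risk values to a
limit, a step that fails as written in the original proof. The same set
gives a bound for randomized learners. A counterexample shows that the
existence of accumulation points, which both proofs use, cannot be
dropped.
\end{abstract}

\section{Introduction}

Models trained on human labels or preferences minimize one risk and are
ultimately judged by another. Rodriguez Dominguez \cite{hbi} studies the
case in which every minimizer of the first risk has excess at least
$\gamma_H>0$ in the second. The main result of that work, the
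Human-Bounded Intelligence (HBI) theorem, says that under regularity
conditions an asymptotically optimal learner $(f_n)$ inherits the gap:
\begin{equation}
\label{eq:intro}
\liminf_{n\to\infty}\ET(f_n)\ge\gamma_H>0,
\end{equation}
where $\ET$ is the ground-truth excess risk.

The original argument selects a limiting predictor, bounds its risk,
and transfers the bound back to the sequence. The transfer is not valid
for an arbitrary accumulation point, and the usual repair adds a
specially chosen subsequence. This suggests a question:

\begin{center}
\emph{Can the floor be proved without comparing the learner's risk to
that of a limiting predictor?}
\end{center}

It can. Inequality \eqref{eq:intro} means that, for each $c<\gamma_H$,
the learner eventually stays outside $\{\ET\le c\}$. The hypotheses say
that this set is closed, that it misses the supervised minimizers, and
that minimizing sequences accumulate at those minimizers. These three
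facts suffice.

This note provides:
\begin{itemize}
\item A proof of the full HBI theorem from the definitions, with no
auxiliary lemma.
\item A comparison with the original argument and with its standard
repair.
\item A version for randomized learners that are optimal only in
probability.
\item An example that settles how the last regularity condition of
\cite{hbi} must be read.
\end{itemize}

Section~\ref{sec:related} credits earlier work.
Section~\ref{sec:framework} states and proves the theorem and depends on
nothing after it. Section~\ref{sec:random} treats randomized learners,
Section~\ref{sec:breaking} gives the counterexample, and
Section~\ref{sec:discussion} discusses scope.

\section{Related Work}
\label{sec:related}

The model, the hypotheses and the statement proved here are those of
\cite[Thm.~1]{hbi}. We know of no other published proof of that
statement. We therefore measure our argument against both the original
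and the textbook subsequence argument that repairs it.

Well-posedness theory \cite{furi1970,dontchev1993} studies problems whose
minimizing sequences accumulate at minimizers, and excluding such
sequences from a closed set is a standard technique there. The closest
instance we know is the first part of the proof of
\cite[Prop.~3]{dolgopolik2025}, which excludes the points at distance at
least $\varepsilon$ from the minimizers in a metric space. Expressing
semicontinuity through level sets is also classical, as in the
Weierstrass theorem \cite[Thm.~1.1]{ioffe2005} and Berge's maximum
theorem \cite{berge1963}. We claim neither idea. Our contribution is to
apply the exclusion to a sublevel set of the ground-truth risk, where
its conclusion is already the HBI theorem.

Consistency proofs for M-estimators use a well-separated optimum to keep
an estimator out of a given set \cite[Thm.~5.7]{vdv1998}. Calibration
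functions \cite{steinwart2007} record the least excess surrogate risk
compatible with a large excess target risk. Section~\ref{sec:random}
borrows both ideas, applied to predictors whose excess target risk is
small.

Recent work on imperfect objectives includes upper bounds on the target
loss of surrogate near-minimizers \cite{bounja2026} and minimax floors
for supervision that cannot distinguish candidate targets
\cite{anahtarci2026}. The HBI theorem differs from both in giving a lower
bound for one fixed target.

\section{Formal Setting and the HBI Theorem}
\label{sec:framework}

We recall the setting of \cite{hbi}, keeping its notation where possible.

\subsection{Target, Supervision, and Risks}

An input $X$ has law $\mu$ and latent target $Y^\ast=f^\ast(X)$. The
learner sees $X$ together with a human signal
$S\sim P_H(\cdot\mid X,Y^\ast)$. A task loss $\ell$ and a training loss
$L$ define the risks
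\[
\RT(f)=\E[\ell(f(X),Y^\ast)],
\quad
\RH(f)=\E[L(f(X),S)]
\]
on a class $\F\subseteq\mathcal{L}^2(\mu)$. Denote their infima over $\F$
by $\Topt$ and $\Hopt$. The excess risk and the set of supervised
minimizers are
\[
\ET(f)=\RT(f)-\Topt,
\qquad
M=\operatorname*{arg\,min}_{f\in\F}\RH(f).
\]
Call a sequence $(g_n)$ in $\F$ \emph{minimizing} if
$\RH(g_n)\to\Hopt$.

\subsection{Learners and Hypotheses}

Let $f_n\in\F$ minimize the empirical training loss on $n$ examples. In
\cite{hbi} this predictor is written $f_{\hat\theta_n}$.

\begin{assumption}[Human-dominated supervision]
\label{ass:human}
The channel $P_H$ is the learner's only source of information about
$Y^\ast$.
\end{assumption}

\begin{assumption}[Asymptotic optimality]
\label{ass:opt}
The sequence $(f_n)$ is minimizing.
\end{assumption}

\begin{assumption}[Separation of minimizers]
\label{ass:sep}
The gap $\gamma_H=\inf_{f\in M}\ET(f)$ is positive.
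\end{assumption}

\paragraph*{Regularity Conditions}
For a fixed topology on $\F$:
\begin{enumerate}
\item[(R1)] Both risks have minimizers in $\F$.
\item[(R2)] $\RT$ is lower semicontinuous, that is, its sublevel sets
are closed.
\item[(R3)] Every minimizing sequence has accumulation points, and they
belong to $M$.
\end{enumerate}

Here $g$ is an accumulation point of $(g_n)$ if each neighborhood of $g$
contains $g_n$ for infinitely many $n$. Limits of subsequences are
examples. The wording of (R3) in \cite{hbi} is that the sequence ``has
accumulation points contained in'' $M$. This includes their existence:
the original proof selects one, and Proposition~\ref{prop:escape} shows
that the theorem is false otherwise.

\subsection{The Excess-Risk Floor}

\begin{theorem}[HBI, {\cite[Thm.~1]{hbi}}]
\label{thm:hbi}
If Assumptions~\ref{ass:human}--\ref{ass:sep} and (R1)--(R3) hold, then
\[
\liminf_{n\to\infty}\ET(f_n)\ge\gamma_H>0.
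\]
\end{theorem}

For random data, the theorem applies to each sample path on which
Assumption~\ref{ass:opt} holds.

\subsection{Proof of Theorem~\ref{thm:hbi}}

\begin{proof}
Fix $c<\gamma_H$ and put
\[
K_c=\{f\in\F:\ET(f)\le c\}.
\]
This set is closed by (R2) and disjoint from $M$ by the definition of
$\gamma_H$. If $f_n\in K_c$ for infinitely many $n$, those terms would
form a minimizing sequence (Assumption~\ref{ass:opt}) with no
accumulation point outside $K_c$, hence none in $M$, contrary to (R3).
So for every $c<\gamma_H$ we have $\ET(f_n)>c$ for all large $n$, which
together with Assumption~\ref{ass:sep} is the claim.
\end{proof}

The proof does not use Assumption~\ref{ass:human}, (R1), or the way
$f_n$ is computed. From (R3) it needs only one accumulation point in
$M$. If (R2) and (R3) are both understood in terms of convergent
sequences, the same proof applies with ``sequentially closed'' in place
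of ``closed''.

\subsection{Comparison with the Limit Argument}

\paragraph*{The original proof}
The argument in \cite{hbi} takes an arbitrary accumulation point
$f_\infty$ of $(f_n)$ and infers from (R2) that
\begin{equation}
\label{eq:step}
\liminf_{n\to\infty}\RT(f_n)\ge\RT(f_\infty).
\end{equation}
This can fail under all the hypotheses. Take the constant predictors
$\F=\{0,1,3\}$ with the discrete topology, let $Y^\ast=0$ and $S=2$, and
let both losses be squared error. On $0,1,3$ the risk $\RH$ equals
$4,1,1$ and $\RT$ equals $0,1,9$, so $M=\{1,3\}$ and $\gamma_H=1$.
Conditions (R1)--(R3) hold because $\F$ is finite and discrete. An
empirical risk minimizer may alternate between $1$ and $3$, and then
\eqref{eq:step} with $f_\infty=3$ reads $1\ge9$. This learner also
attains equality in Theorem~\ref{thm:hbi}, so the constant is sharp.

\paragraph*{The standard repair}
The limit argument is corrected in three steps:
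\begin{enumerate}
\item Construct a subsequence along which $\ET(f_n)$ tends to
$a=\liminf_n\ET(f_n)\in[0,\infty]$.
\item Observe that it is minimizing, and use (R3) to obtain an
accumulation point $g\in M$ of it.
\item Show that $\ET(g)\le a$, and conclude that $\gamma_H\le a$.
\end{enumerate}
Step 3 passes to a further subsequence converging to $g$, or to a subnet
in a general topology. Alternatively, it observes that for each $c>a$ a
tail of the subsequence lies in the closed set $K_c$, so that
$g\in K_c$.

Our proof shows that this last observation, made at a level
$c<\gamma_H$, already finishes the job in combination with (R3). Step 1
and the limit inequality for $\ET(g)$ both disappear. The only
subsequence left is the list of visits to $K_c$, along which neither the
predictors nor their ground-truth risks need to converge.

\section{Instantiation for Randomized Learners}
\label{sec:random}

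The set $K_c$ does not depend on the learner. It therefore also gives a
bound at each sample size, which covers predictors drawn from a
posterior. We assume that the risks of the random predictors below are
measurable.

\begin{theorem}[Randomized HBI]
\label{thm:random}
Suppose Assumption~\ref{ass:sep}, (R2) and (R3) hold, and let
$0<c<\gamma_H$. Then $r_c=\inf_{f\in K_c}\RH(f)$ exceeds $\Hopt$, and
every random predictor $\hat f$ in $\F$ satisfies
\begin{equation}
\label{eq:random}
\Prob\big(\ET(\hat f)>c\big)\ge\Prob\big(\RH(\hat f)<r_c\big).
\end{equation}
In particular, if $\RH(\hat f_n)\to\Hopt$ in probability, then
$\Prob(\ET(\hat f_n)>c)\to1$ and
\[
\liminf_{n\to\infty}\E[\ET(\hat f_n)]\ge\gamma_H.
\]
\end{theorem}

\begin{proof}
The set $K_c$ is nonempty because $\inf_{\F}\ET=0<c$. It is closed and
misses $M$, so by (R3) it contains no minimizing sequence. Hence
$r_c>\Hopt$. A predictor with $\RH(f)<r_c$ lies outside $K_c$, which
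gives \eqref{eq:random}. Under convergence in probability, the right
side of \eqref{eq:random} tends to $1$. Since $\ET\ge0$,
\[
\E[\ET(\hat f_n)]\ge c\,\Prob\big(\ET(\hat f_n)>c\big)\longrightarrow c.
\]
Letting $c\uparrow\gamma_H$ completes the proof.
\end{proof}

\section{Breaking the Floor Without Accumulation Points}
\label{sec:breaking}

One might read (R3) as saying only that the accumulation points of a
minimizing sequence, if it has any, lie in $M$. Call this condition
(R3$'$). No proof of the theorem is possible under that reading.

\begin{proposition}[Existence Cannot Be Dropped]
\label{prop:escape}
There is a problem with bounded losses and i.i.d.\ data that satisfies
Assumptions~\ref{ass:human} and~\ref{ass:sep}, (R1), (R2) and (R3$'$),
and has the following property. Empirical risk minimizers exist, and
every sequence of them satisfies Assumption~\ref{ass:opt} almost surely,
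yet $\ET(f_n)=0$ for all $n$.
\end{proposition}

\begin{proof}
Take the constant predictors $\F=\{0,1,2,\dots\}$, on which the
$\mathcal{L}^2$ topology is discrete. Let $Y^\ast=1$ and
$\ell(t,y)=\mathbf{1}\{ty\le0\}$. The learner sees only a constant input
and independent signals with $\Prob(S=k)=2^{-k}$ for $k\ge1$. Put
$L(0,s)=1$ and
\[
L(k,s)=1-2^{-k}+2\cdot\mathbf{1}\{s=k\},\qquad k\ge1.
\]
Then $\RT(0)=\RH(0)=1$, while for $k\ge1$,
\[
\RT(k)=0,\qquad \RH(k)=1+2^{-k}.
\]
Thus $M=\{0\}$, $\gamma_H=1$, and (R1) and (R2) hold. An accumulation
point is a value taken infinitely often. For a minimizing sequence such
a value must be $0$, so (R3$'$) holds.

For $k>\max_{i\le n}S_i$, the empirical risk is $1-2^{-k}$, which is
less than $1$ and increases with $k$. Hence the empirical minimum is
attained and is less than $1$. It follows that $f_n\ne0$, so
$\ET(f_n)=0$.

By the strong law of large numbers, almost surely the empirical risk of
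each $k\ge1$ tends to $1+2^{-k}>1$. On that event each $k$ is selected
only finitely often. Therefore $f_n\to\infty$ and $\RH(f_n)\to1=\Hopt$.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:discussion}

The HBI theorem follows from one fact: under (R3), a closed set that
misses the supervised minimizers contains no minimizing sequence.
Applied to $\{\ET\le c\}$, this gives the sharp floor along sample paths,
in probability, and in expectation. The repaired limit argument is
itself short, so the saving in length is modest. The simplification is
that its one delicate step is no longer needed.

As in \cite{hbi}, positivity of $\gamma_H$ is a hypothesis of the theorem
and is not derived from information loss in the channel. The six
framework-specific results of that paper have their own hypotheses, and
we make no claim about them. Finally, Theorem~\ref{thm:random} gives no
numerical value for $r_c-\Hopt$. Estimating it for particular losses
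would turn a convergence rate for the supervised risk into a sample size
beyond which the excess risk exceeds $c$.

\end{document}
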